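# On the Shiryaev–Roberts lower bound for Pollak's detection delay: a proof by truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2010, Polunchenko and Tartakovsky showed that the Shiryaev–Roberts procedure with a head start bounds Pollak's minimax detection delay from below, and deduced that Pollak's randomized procedure is not strictly optimal. Their proof rests on the solution of the Bayesian changepoint problem and on a limit theorem for Bayes rules. We give a short proof that needs no optimal stopping theory. Truncating the detection statistic at its threshold expresses the integral detection delay as an affine function of the mean time to false alarm plus two nonnegative terms. Both terms vanish for the Shiryaev–Roberts procedure. We also recover the counterexample without solving integral equations.

## 1. Introduction and preliminaries

In sequential changepoint detection, one watches a stream of data and tries to signal soon after its distribution has changed. Let $X_1,X_2,\dots$ be independent, with a known density $f_\infty$ up to and including an unknown time $\nu$ and a known density $f_0$ afterward. Write $\mathsf P_\nu$ and $\mathsf E_\nu$ for the corresponding probability and expectation, with $\nu=\infty$ meaning no change. Put $\Lambda_n=f_0(X_n)/f_\infty(X_n)$. For ease of reading, we suppose that $f_0$ vanishes wherever $f_\infty$ does, so that $\mathsf E_\infty\Lambda_1=1$. The remark in Section 2 removes this assumption. The law of $\Lambda_1$ may have atoms.

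Let $\mathscr F_n$ be generated by $X_1,\dots,X_n$ and by a randomization variable independent of the data. A detection procedure is an $(\mathscr F_n)$-stopping time $T\ge1$. Its average run length (ARL) to false alarm is $\mathsf E_\infty T$. The problem posed by Pollak (1985) is to minimize
$$
\mathcal J_{\mathrm P}(T)=\sup_{\nu}\mathsf E_\nu(T-\nu\mid T>\nu)
$$
subject to $\mathsf E_\infty T\ge\gamma$, where $1<\gamma<\infty$. The supremum runs over those finite $\nu\ge0$ for which $\mathsf P_\nu(T>\nu)=\mathsf P_\infty(T>\nu)$ is positive.

For a head start $r\ge0$ and a threshold $A>0$, the SR-$r$ procedure is
$$
T^r_{\mathrm{sr}}(A)=\inf\{n\ge1:R_n^r\ge A\},\qquad R_n^r=(1+R_{n-1}^r)\Lambda_n,\quad R_0^r=r.
$$
The case $r=0$ is the Shiryaev–Roberts (SR) procedure [Shiryaev (1963); Roberts (1966)]. Pollak (1985) drew the head start at random from the quasi-stationary distribution
$$
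\mathsf Q_A(x)=\lim_{n\to\infty}\mathsf P_\infty\bigl(R_n^0\le x\mid T^0_{\mathrm{sr}}(A)>n\bigr).
$$
The resulting Shiryaev–Roberts–Pollak (SRP) procedure $T_{\mathrm{srp}}(A)$ is an *equalizer*: its conditional delay does not depend on $\nu$. Pollak showed that it is minimax to within $o(1)$ as $\gamma\to\infty$. Its exact optimality long remained in doubt [see Mei (2006)].

Polunchenko and Tartakovsky (2010) settled the matter by means of the integral delay and its normalized version,
$$
\mathcal N_r(T)=r\mathsf E_0T+\sum_{\nu=0}^\infty\mathsf E_\nu(T-\nu)^+,\qquad
\mathcal I_r(T)=\frac{\mathcal N_r(T)}{r+\mathsf E_\infty T}.
$$
When $\mathsf E_\infty T<\infty$, summing the inequalities $\mathsf E_\nu(T-\nu)^+\le\mathcal J_{\mathrm P}(T)\mathsf P_\infty(T>\nu)$, with additional weight $r$ at $\nu=0$, gives
$$
\mathcal J_{\mathrm P}(T)\ge\mathcal I_r(T),\quad\text{with equality if $T$ is an equalizer.}\tag{1}
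$$
Their main theorem, sketched by Moustakides, Polunchenko and Tartakovsky (2011), bounds the minimax delay from below by $\mathcal I_r(T^r_{\mathrm{sr}}(A))$. Their second theorem gives a model in which SR-$r$ attains this bound and SRP does not. More recently, Tajer (2026) characterized the minimax value in general through infinite-dimensional linear programming. Our concern is the explicit SR-$r$ bound.

In view of (1), the difficulty is to show that SR-$r$ minimizes $\mathcal I_r$. The original proof follows Pollak and Tartakovsky (2009) and imports three results: Shiryaev's solution of the Bayesian problem, Pollak's (1985) approximation of a given SR rule by Bayes rules, and a separate argument for passing from $\mathsf E_\infty T=\gamma$ to $\mathsf E_\infty T\ge\gamma$. Another route changes the measure and arrives at a constrained optimal stopping problem [cf. Feinberg and Shiryaev (2006) for Brownian motion and Shiryaev and Zryumov (2009) in discrete time]. The usual treatment of such a problem introduces a Lagrange multiplier, proves that a threshold rule is optimal, and then matches the multiplier to the prescribed threshold.

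In this paper we keep the change of measure and replace the remaining steps by one device, the SR statistic *truncated at the given threshold*. It supplies the multiplier and the verification function directly, and it treats the inequality constraint at the same time.

The supporting ideas are known. Changing the measure to obtain a running cost was used by Moustakides (1986) for CUSUM. Verification by a function that vanishes at the threshold appears in continuous time in Moustakides (2008). The link between stopping and reflection is classical in singular control [Karatzas and Shreve (1984)]. Lemma 1 below is an instance of the principle, proved by coupling in Glynn and Infanger (2022), that Poisson's equation for a monotone chain with a monotone reward has a monotone solution. We have not seen the truncated statistic used for the present bound. None of these works is needed to follow the proofs.

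## 2. The main theorem and the truncated statistic

Fix $A>0$. For all starting points $x\ge0$, using the same observations, define
$$
Y_n^x=\min\{A,(1+Y_{n-1}^x)\Lambda_n\},\qquad Y_0^x=x.
$$
Under $\mathsf P_\infty$ this is a Markov chain, and it lies in $[0,A]$ from time 1 on. By induction, $Y_n^x$ is nondecreasing in $x$ and $Y_n^x\le R_n^x$. The two statistics agree before time $T^x_{\mathrm{sr}}(A)$, and at that time the truncated one equals $A$.

We begin with a lemma about the total expected amount by which the chain started at $x$ trails the chain started at $A$.

**Lemma 1.** *The function*
$$
h(x)=\sum_{n=0}^\infty\mathsf E_\infty(Y_n^A-Y_n^x),\qquad x\ge0,
$$
*is finite and nonincreasing, and $h(A)=0$. There is a constant $c\ge1$ such that*
$$
1+x=c+\mathsf E_\infty h(Y_1^x)-h(x)\qquad\text{for all }x\ge0.\tag{2}
$$

**Proof.** The event $\{\Lambda_n\ge1\}$ has positive $\mathsf P_\infty$-probability, and on it $Y_n^x\ge\min\{A,Y_{n-1}^x+1\}$. A run of $\lceil A\rceil$ consecutive such events therefore brings all the chains to $A$, after which they coincide. The completion time $\sigma$ of the first such run has finite mean, and
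$$
\sum_{n=1}^\infty\mathsf E_\infty|Y_n^A-Y_n^x|\le A\,\mathsf E_\infty\sigma\qquad\text{for every }x.
$$
Thus $h$ is finite. It is nonincreasing because $Y_n^x$ is nondecreasing in $x$, and clearly $h(A)=0$.

The same bound permits termwise integration, so the Markov property gives
$$
\mathsf E_\infty h(Y_1^x)-\mathsf E_\infty h(Y_1^A)=\sum_{n=1}^\infty\mathsf E_\infty(Y_n^A-Y_n^x)=h(x)-(A-x).
$$
This is (2) with $c=1+A-\mathsf E_\infty h(Y_1^A)$. Setting $x=0$ in (2) yields $c=1+h(0)-\mathsf E_\infty h(Y_1^0)\ge1$. $\square$

**Theorem 1** [Polunchenko and Tartakovsky (2010)]**.** *Let $r\ge0$, and suppose that $\tau=T^r_{\mathrm{sr}}(A)$ satisfies $\mathsf E_\infty\tau=\gamma$. Then*
$$
\inf_{\{T:\,\mathsf E_\infty T\ge\gamma\}}\mathcal J_{\mathrm P}(T)\ \ge\ \mathcal I_r(\tau)=\frac{r\mathsf E_0\tau+\sum_{\nu=0}^\infty\mathsf E_\nu(\tau-\nu)^+}{r+\mathsf E_\infty\tau}.
$$

**Proof.** Let $\mathsf E_\infty T\ge\gamma$. We may assume that $\mathsf E_\infty T<\infty$. Otherwise, replace $T$ by $\min\{T,m\}$ for a large integer $m$, which preserves the constraint and does not increase $\mathcal J_{\mathrm P}$. Write $R_n=R_n^r$ and $Y_n=Y_n^r$.

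Let $L_{\nu,n}=\Lambda_{\nu+1}\cdots\Lambda_n$, with $L_{n,n}=1$. Since $\{T>n\}\in\mathscr F_n$,
$$
\mathsf E_\nu(T-\nu)^+=\sum_{n=\nu}^\infty\mathsf P_\nu(T>n)=\sum_{n=\nu}^\infty\mathsf E_\infty\bigl[L_{\nu,n}\mathbf 1_{\{T>n\}}\bigr].
$$
The SR recursion gives $1+R_n=rL_{0,n}+\sum_{\nu=0}^nL_{\nu,n}$. Summing over $\nu$, we therefore obtain
$$
\mathcal N_r(T)=\mathsf E_\infty\sum_{n=0}^{T-1}(1+R_n).\tag{3}
$$

Next, (2) says that $1+Y_n=c+\mathsf E_\infty[h(Y_{n+1})-h(Y_n)\mid\mathscr F_n]$. Multiply by $\mathbf 1_{\{T>n\}}$, take expectations and sum over $n$. The variables $h(Y_n)$ are uniformly bounded and $\mathsf E_\infty T<\infty$, so Fubini's theorem applies and the sum telescopes:
$$
\mathsf E_\infty\sum_{n=0}^{T-1}(1+Y_n)=c\,\mathsf E_\infty T-h(r)+\mathsf E_\infty h(Y_T).
$$
Together with (3), this gives the identity
$$
\mathcal N_r(T)=c\,\mathsf E_\infty T-h(r)+\mathsf E_\infty h(Y_T)+\mathsf E_\infty\sum_{n=0}^{T-1}(R_n-Y_n).\tag{4}
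$$
The last two terms are nonnegative, because $Y_T\le A$ and $Y_n\le R_n$. They vanish for $T=\tau$, because $Y_\tau=A$ and $Y_n=R_n$ for $n<\tau$.

Finally, $h(Y_1)\ge0$, so (2) at $x=r$ gives $h(r)\ge c-1-r$. Hence $cr+h(r)\ge(c-1)(1+r)\ge0$. By (1) and (4),
$$
\mathcal J_{\mathrm P}(T)\ \ge\ \mathcal I_r(T)\ \ge\ c-\frac{cr+h(r)}{r+\mathsf E_\infty T}\ \ge\ c-\frac{cr+h(r)}{r+\gamma}\ =\ \mathcal I_r(\tau).\qquad\square
$$

The proof covers head starts $r\ge A$ and randomized procedures $T$. Its last line also shows that SR-$r$ minimizes $\mathcal I_r$ subject to $\gamma\le\mathsf E_\infty T<\infty$, which is the lemma on which the original proof was based.

**Remark.** Theorem 1 remains true when $f_0$ puts mass on $\{f_\infty=0\}$, where we set $\Lambda_n=\infty$. Only two steps change.

First, $\mathsf P_\nu(T>n)$ now exceeds $\mathsf E_\infty[L_{\nu,n}\mathbf 1_{\{T>n\}}]$ by $\mathsf P_\nu(T>n,\ \Lambda_i=\infty\text{ for some }i\le n)$. This excess is zero for $T=\tau$. So (3) and (4) hold with "$\ge$" for every $T$ of finite ARL and with equality for $\tau$, which suffices.

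Second, Lemma 1 needs a different run. If $\Lambda_1\le A/(1+A)$ held $\mathsf P_\infty$-almost surely, a statistic below $A$ would stay below $A$. Then $\tau\in\{1,\infty\}$, contrary to $1<\gamma<\infty$. Hence, for some $\varepsilon>0$, the event $\{\Lambda_n\ge A/(1+A)+\varepsilon\}$ has positive $\mathsf P_\infty$-probability. On it $Y_n^x\ge\min\{A,Y_{n-1}^x+\varepsilon\}$, so we use runs of length $\lceil A/\varepsilon\rceil$.

## 3. An example

By (1) and Theorem 1, an SR-$r$ equalizer is minimax at its own ARL. We apply this to the exponential model
$$
f_\infty(x)=e^{-x}\mathbf 1_{\{x\ge0\}},\qquad f_0(x)=2e^{-2x}\mathbf 1_{\{x\ge0\}}.
$$
The model, the head start and the observation that quasi-stationarity is reached in one step are due to Polunchenko and Tartakovsky (2010). Using that observation after the change as well as before it reduces the run-length calculations to geometric series.

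**Theorem 2** [Polunchenko and Tartakovsky (2010)]**.** *In this model, let $1<\gamma<\gamma_0=(1-\frac12\log3)^{-1}$. The equation*
$$
A+(\gamma-1)\sqrt{1+A}\,\log(1+A)-2(\gamma-1)\sqrt{1+A}=0\tag{5}
$$
*has a unique positive root $A$. Put $r_A=\sqrt{1+A}-1$ and $B=e^{2(\gamma-1)/\gamma}-1$. Then $T^{r_A}_{\mathrm{sr}}(A)$ and $T_{\mathrm{srp}}(B)$ both have ARL to false alarm $\gamma$, and*
$$
\inf_{\{T:\,\mathsf E_\infty T\ge\gamma\}}\mathcal J_{\mathrm P}(T)=\mathcal J_{\mathrm P}\bigl(T^{r_A}_{\mathrm{sr}}(A)\bigr)<\mathcal J_{\mathrm P}\bigl(T_{\mathrm{srp}}(B)\bigr).
$$

**Proof.** To begin with, let $A\in(0,2)$ be arbitrary. Since $\Lambda_1=2e^{-X_1}$, for $x\ge0$ and $0\le y\le A$ we have
$$
\mathsf P_\infty(R_1^x<y)=\frac{y}{2(1+x)},\qquad \mathsf P_0(R_1^x<y)=\Bigl[\frac{y}{2(1+x)}\Bigr]^2.
$$
Put $p(x)=A/[2(1+x)]<1$. From state $x$, the procedure survives one step with probability $p(x)$ under $\mathsf P_\infty$ and $p(x)^2$ under $\mathsf P_0$. Given survival, the new state has density $1/A$ or $2y/A^2$ on $[0,A)$, respectively, whatever $x$ is. Each later step is therefore survived with conditional probability
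$$
\lambda_\infty(A)=\int_0^A\frac{dy}{2(1+y)}=\frac12\log(1+A)
\qquad\text{or}\qquad
\lambda_0(A)=\int_0^A\frac{y\,dy}{2(1+y)^2},
$$
respectively. Both are less than 1, and summing the geometric series gives
$$
\mathsf E_\infty T^x_{\mathrm{sr}}(A)=1+\frac{p(x)}{1-\lambda_\infty(A)},\qquad
\mathsf E_0T^x_{\mathrm{sr}}(A)=1+\frac{p(x)^2}{1-\lambda_0(A)}.\tag{6}
$$

It also follows that, given survival through $\nu\ge1$ pre-change steps, the state is distributed as a uniform variable $U$ on $[0,A)$. In particular, $\mathsf Q_A$ is the law of $U$. Now
$$
\mathsf E[p(U)^2]=\frac{A^2}{4(1+A)}=p(r_A)^2.\tag{7}
$$
By (6), (7) and the Markov property, $T^{r_A}_{\mathrm{sr}}(A)$ and $T_{\mathrm{srp}}(A)$ are both equalizers, with the same conditional delay
$$
D(A)=1+\frac{A^2}{4(1+A)[1-\lambda_0(A)]}.
$$
This function is strictly increasing on $(0,2)$, since $A^2/(1+A)$ and $\lambda_0(A)$ are.

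On the other hand, $p(U)$ is not constant, so (7) implies $p(r_A)>\mathsf E[p(U)]=\lambda_\infty(A)$. Writing $g(A)=\mathsf E_\infty T^{r_A}_{\mathrm{sr}}(A)$, we get from (6)
$$
g(A)=1+\frac{A}{\sqrt{1+A}\,[2-\log(1+A)]}>\frac1{1-\lambda_\infty(A)}=\mathsf E_\infty T_{\mathrm{srp}}(A).\tag{8}
$$

It remains to choose the thresholds. The condition $1<\gamma<\gamma_0$ means that $0<B<2$. Since $\lambda_\infty(B)=1-1/\gamma$, we have $\mathsf E_\infty T_{\mathrm{srp}}(B)=\gamma$. By (8), $g(B)>\gamma>1=g(0+)$, so by continuity $g(A)=\gamma$ for some $A\in(0,B)$. This equation and (5) both rearrange to
$$
A/\sqrt{1+A}=(\gamma-1)[2-\log(1+A)].
$$
The left side increases and the right side decreases, so there is no other positive root.

For this $A$, the equalizer $T^{r_A}_{\mathrm{sr}}(A)$ has ARL $\gamma$ and is minimax by (1) and Theorem 1. Its delay is $D(A)<D(B)=\mathcal J_{\mathrm P}(T_{\mathrm{srp}}(B))$. $\square$

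At $\gamma=2$, these formulas give $A\approx1.66485$ and $B=e-1$, with delays $D(A)\approx1.31622$ and $D(B)\approx1.33275$. These agree with the values in Polunchenko and Tartakovsky (2010).
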